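# Estimating the learning gain from serially correlated surveys: a sharp consistency criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gain of a decreasing-gain learning rule can be estimated at rate $\sqrt{\log n}$ from survey expectations whose errors are martingale differences. This note lets the survey errors be any strictly stationary, purely non-deterministic process with mean zero and finite variance, independent of the structural errors. The parameter space includes, as in earlier work, the case of no feedback from expectations to outcomes. The gain is then consistently estimable under all errors with Wold transfer function $\psi$ if and only if $1/((1-w)\psi(w))$ is not square integrable over the unit disc. Necessity holds already for Gaussian errors with known spectrum, and excludes fractional noise with any positive memory parameter. Sufficiency is achieved by a single estimator that does not use $\psi$ and needs neither mixing nor ergodicity. For Gaussian errors with known spectrum and known initial belief, the minimax rate is determined for every $\psi$.

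## 1 Introduction

Let outcomes $y_t$, beliefs $a_t$ and survey reports $z_t$ be generated by

$$
y_t=\delta_0+\beta_0a_{t-1}+\varepsilon_t,\qquad a_t=a_{t-1}+\frac{\theta_0}{t}(y_t-a_{t-1}),\qquad a_0=\mathfrak a_0, \tag{1}
$$

$$
z_t=a_{t-1}+u_t,\qquad t=1,2,\dots \tag{2}
$$

The econometrician observes $(y_t,z_t)_{t\le n}$ and wants to recover the gain $\theta_0$. Gains of this type are fitted to survey data by, for instance, Malmendier and Nagel (2016).

Christopeit and Massmann (2018, 2019) and Mayer (2022a) study least squares estimation of $(\delta_0,\beta_0)$ when the gain is known. Mayer (2022b) estimates the gain from (2) by nonlinear least squares (NLS). For martingale difference errors $u_t$, he obtains consistency and asymptotic normality at rate $\sqrt{\log n}$. Mayer and Massmann (2026) prove consistency and asymptotic normality of NLS in cohort panels. These results concern particular estimators. They leave open whether the logarithmic rate can be improved, and how much serial correlation in $u_t$ any estimator can tolerate.

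This note answers both questions, the first for Gaussian errors. Let $\psi$ be the Wold transfer function of $u_t$, write $1/\psi(w)=\sum_k\pi_kw^k$, and put

$$
J:=\frac1\pi\int_{|w|<1}\frac{dA(w)}{|1-w|^2|\psi(w)|^2}=\sum_{k=0}^\infty\frac{(\pi_0+\dots+\pi_k)^2}{k+1}, \tag{3}
$$

where $dA$ is area measure. The two expressions agree by Parseval's identity. Under Assumptions A and B below, which allow $\beta_0=0$ and require $\{u_t\}$ to be independent of $\{\varepsilon_t\}$, the findings are as follows.

1. If $J<\infty$ and $u_t$ is Gaussian, no estimator of the gain is consistent over the parameter space. This happens for fractional noise with any $d\in(0,1/2)$, and even for a strongly mixing moving average.
2. One estimator, constructed without knowledge of $\psi$, is consistent whenever $J=\infty$. NLS does not have this property.
3. For Gaussian errors with $\psi$ and $\mathfrak a_0$ known, the minimax estimation error is of order $J_n^{-1/2}$ for an explicit sequence $J_n\uparrow J$. White noise gives $J_n\asymp\log n$, so the rate of Mayer (2022b) is optimal. Other spectra give $J_n\asymp\log\log n$ or a power of $n$.

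The failure in the first item occurs at $\beta_0=0$, where the survey is the only source of information on the gain. For every $\beta_0$, it is shown that the survey equation by itself cannot reveal the gain when $J<\infty$.

Several ingredients are classical. Trace conditions decide whether the paths of one Gaussian process lie in the reproducing kernel space of another (Driscoll, 1973; Lukić and Beder, 2001), and $J<\infty$ is a condition of that kind. The variance of the best linear unbiased estimator of a constant mean is a Christoffel function at the single point $w=1$; see Adenstedt (1974) and the survey by Ginovyan (2026). Here the regressor is random and dies out, and the reciprocal Christoffel function is instead averaged over the whole disc. Its limit there is due to Szegő (see Grenander and Szegő, 1958). The averaging measure is the one in the local Dirichlet integral of Richter and Sundberg (1991). The treatment of an unknown spectrum adapts the "be the leader" inequality of Kalai and Vempala (2005) and the averaging device of online-to-batch conversion. All proofs are in the appendix.

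## 2 Asymptotic Analysis

### 2.1 Assumptions and an Information Index

**Assumption A.** $\theta_0\in\Theta:=[\underline\theta,\bar\theta]$ with $1/2<\underline\theta<\bar\theta<\infty$, and $c_0:=\theta_0(1-\beta_0)>1/2$. The initial value $\mathfrak a_0$ is non-random.

**Assumption B.**

(a) $\{\varepsilon_t\}$ is a martingale difference sequence with constant conditional variance $\sigma^2>0$ and $\sup_t\mathsf E\varepsilon_t^4<\infty$.

(b) $\{u_t\}$ is independent of $\{\varepsilon_t\}$, strictly stationary and purely non-deterministic, with mean zero and finite positive variance.

By (b), $u_t=\sum_{j\ge0}\psi_je_{t-j}$ for an uncorrelated sequence $e_t$ of unit variance, where $\psi(w)=\sum_j\psi_jw^j$ is an outer function in the Hardy space $H^2$. Set $f(\omega):=|\psi(e^{i\omega})|^2$, which is $2\pi$ times the spectral density. Some results use the following additional condition.

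**Assumption G.** $\{\varepsilon_t\}$ and $\{u_t\}$ are Gaussian processes.

**Remark 2.1.** The parameter space contains that of Mayer (2022b), who takes $\underline\theta>1$. He imposes independence of the two error sequences only for his two-step estimator, whereas it is maintained throughout here.

Let $\Sigma_n$ be the covariance matrix of $(u_1,\dots,u_n)$. Let $K_n:=(1/\max(s,t))_{s,t\le n}$, which is the covariance matrix of the running means of unit white noise. Define

$$
J_n:=\operatorname{tr}(\Sigma_n^{-1}K_n),\qquad \tau_n:=\operatorname{tr}\big((\Sigma_n+K_n)^{-1}K_n\big),\qquad v_k:=\mathsf{var}(u_1+\dots+u_k).
$$

The index $J_n$ is a signal-to-noise ratio, and $\tau_n$ is the corresponding effective number of degrees of freedom.

**Proposition 1.** *Let Assumption B(b) hold.*

*(a) $J_n\uparrow J$.*

*(b) $\tau_n$ is non-decreasing, $\tau_n\le J_n$, and $\tau_n\to\infty$ if and only if $J=\infty$. If $f\ge f_*>0$, then $\tau_n\ge J_n/(1+4/f_*)$.*

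*(c) $J_n\ge\frac1{20}\sum_{k=1}^n1/v_k$.*

Fix a starting value $\mathfrak a$, not necessarily equal to $\mathfrak a_0$. Let $a_t(\theta)$ be the belief recursion in (1), run on the observed $y_t$ with gain $\theta$ and $a_0(\theta)=\mathfrak a$. Write $a(\theta):=(a_0(\theta),\dots,a_{n-1}(\theta))^\top$, $z:=(z_1,\dots,z_n)^\top$ and $\|x\|_W^2:=x^\top Wx$. All estimators below are built from

$$
\hat\theta_n(W):=\arg\min_{\theta\in\Theta}\|z-a(\theta)\|_W^2,
$$

with ties resolved in favour of the smallest minimizer.

Throughout, $(\delta_0,\beta_0,\theta_0,\mathfrak a_0,\mathfrak a)$ ranges over an arbitrary compact set on which Assumption A holds. The letter $M$ denotes a constant that may change from line to line. It depends only on this set, $\Theta$, $\sigma^2$ and $\sup_t\mathsf E\varepsilon_t^4$, and in particular not on $n$ or on the law of $\{u_t\}$. For fixed error laws, the stochastic orders in Propositions 3 and 4 are uniform over the compact set.

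### 2.2 Lower Bounds

In this subsection everything except the gain may be treated as known, and $\mathfrak a=\mathfrak a_0$.

**Proposition 2.** *Let Assumptions A and B hold.*

*(a) Impose Assumption G and put $\rho_n:=(1+J_n+\beta_0^2\log n)^{-1/2}$. There is $h>0$, independent of $n$ and $\psi$, with the following property. For every $n$ there is a gain $\theta_1$ satisfying Assumption A, with $|\theta_1-\theta_0|=2h\rho_n$, such that every estimator $\vartheta_n$ based on $(y_t,z_t)_{t\le n}$ obeys*

$$
\max_{i=0,1}\mathsf P_{\theta_i}\big(|\vartheta_n-\theta_i|\ge h\rho_n\big)\ge\tfrac14 .
$$

*(b) Suppose $\{u_t\}$ is Gaussian and $J<\infty$. Let $\mathsf P^{\theta}$ be the law of the infinite sequence $(y_t,z_t)_{t\ge1}$ when $y_t$ follows (1) with gain $\theta_0$ and $z_t=a_{t-1}(\theta)+u_t$. Then the laws $\mathsf P^\theta$, $\theta\in\Theta$, are mutually absolutely continuous. In particular, if $\beta_0=0$, no estimator in the model (1)–(2) is consistent at two different gains.*

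**Remark 2.2.** Part (b) holds for every $\beta_0$. Even an infinitely long survey does not reveal which gain the respondents use. A consistent estimator must therefore rely on the same gain entering the outcome equation, which requires $\beta_0\ne0$. That channel produces the term $\beta_0^2\log n$ in part (a), and it is discussed in Mayer (2022b, Section 2.3).

### 2.3 Attaining the Bounds

#### 2.3.1 Known Spectrum

The generalized least squares weight $\Sigma_n^{-1}$ can concentrate on a few directions, which makes the nonlinear criterion hard to control globally. Adding $K_n$ to $\Sigma_n$ prevents this. Let

$$
\tilde\theta_n:=\hat\theta_n\big((\Sigma_n+K_n)^{-1}\big),
$$

and let $\theta_n^*$ minimize $\|z-a(\theta)\|^2_{\Sigma_n^{-1}}$ over $\{\theta\in\Theta:|\theta-\tilde\theta_n|\le\tau_n^{-1/4}\}$.

**Proposition 3.** *Let Assumptions A and B hold.*

*(a) $\mathsf E(\tilde\theta_n-\theta_0)^2\le M/\tau_n$ for every $n$.*

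*(b) If $J=\infty$, $\{\varepsilon_t\}$ is Gaussian and $\mathfrak a=\mathfrak a_0$, then $\theta_n^*-\theta_0=O_p(J_n^{-1/2})$.*

#### 2.3.2 Unknown Spectrum

Beliefs fluctuate most at the start of the sample, whereas the survey errors look the same throughout. This suggests estimating the gain from a short initial stretch and the weight matrix from the whole sample.

Put $m:=\lfloor n^{1/8}\rfloor$ and $L:=n-m+1$. Form the crude residuals $\hat u_t:=z_t-a_{t-1}(\underline\theta)$ and the blocks $\hat U_j:=(\hat u_j,\dots,\hat u_{j+m-1})^\top$. Define

$$
\hat\Sigma^{(N)}:=\frac1N\sum_{j=1}^N\hat U_j\hat U_j^\top,\qquad
\check\theta_n:=\frac1{\lceil L/2\rceil}\sum_{L/2<N\le L}\hat\theta_m\big((\hat\Sigma^{(N)}+K_m)^{-1}\big).
$$

**Proposition 4.** *Under Assumptions A and B, $\check\theta_n-\theta_0=O_p(\tau_m^{-1/2})$.*

**Remark 2.3.** Under Assumption B the sample autocovariances may converge arbitrarily slowly, or to random limits. The proof does not need $\hat\Sigma^{(N)}$ to be close to $\Sigma_m$. Averaging over $N$ turns the risk bound into a telescoping sum, for which stationarity is enough.

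Propositions 1–4 together give the main result.

**Corollary 1.** *Fix $\psi$.*

*(a) An estimator of $\theta_0$ that is consistent for all parameters and error laws satisfying Assumptions A and B with this $\psi$ exists if and only if $J=\infty$. In that case $\check\theta_n$ is such an estimator.*

*(b) Let Assumptions B and G hold, with $J=\infty$ and with $\psi$ and $\mathfrak a_0$ known. Take any compact set of values $(\delta_0,\beta_0,\theta_0)$ that satisfy Assumption A and include $\{\delta\}\times\{0\}\times\Theta$ for some $\delta$. On this set the minimax error, in probability, is of exact order $J_n^{-1/2}$. If $f$ is bounded away from zero, the same order is attained without knowledge of $\mathfrak a_0$.*

### 2.4 Nonlinear Least Squares

The estimator of Mayer (2022b) is $\hat\theta_n:=\hat\theta_n(I)$. Its behaviour is governed by $V_n:=\operatorname{tr}(\Sigma_nK_n)$.

**Proposition 5.** *Under Assumptions A and B, for $n\ge2$,*

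$$
\mathsf E(\hat\theta_n-\theta_0)^2\le M\Big(\frac{V_n}{\log^2n}+\frac1{\log n}\Big).
$$

*If Assumption G also holds and $\theta_0$ is interior to $\Theta$, then $\hat\theta_n$ is consistent if and only if $V_n=o(\log^2n)$.*

This criterion is the same for every $\beta_0$.

### 2.5 Examples

**Corollary 2.** *Suppose $f(\omega)\asymp|\omega|^{-2d}\log^\kappa(2\pi/|\omega|)$ on $[-\pi,\pi]$, with $|d|<1/2$ and $\kappa\in\mathbb R$. Then*

$$
J_n\asymp\sum_{k=1}^n\frac{1}{k^{1+2d}\log^{\kappa}(2\pi k)},\qquad V_n\asymp\sum_{k=1}^n\frac{\log^\kappa(2\pi k)}{k^{1-2d}} .
$$

For Gaussian errors this yields the following table. The minimax error is meant as in Corollary 1(b), and the last column refers to interior $\theta_0$.

| Spectrum | Minimax error | NLS consistent |
|---|---|---|
| $d<0$ | $n^{d}(\log n)^{\kappa/2}$ | yes |
| $d=0,\ \kappa<1$ | $(\log n)^{-(1-\kappa)/2}$ | yes |
| $d=0,\ \kappa=1$ | $(\log\log n)^{-1/2}$ | no |
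| $d=0,\ \kappa>1$, or $d>0$ | no consistent estimator | no |

If $d=0$ and $0\le\kappa\le1$, then $f$ is bounded away from zero and $\tau_m\asymp J_m\asymp J_n$. In this range $\check\theta_n$ attains the minimax rate without knowing $\psi$ or $\mathfrak a_0$. NLS attains it for $0\le\kappa<1$.

**Remark 2.4 (fractional noise).** For $\psi(w)=(1-w)^{-d}$ with $0<d<1/2$, Gauss's summation formula gives

$$
J={}_2F_1(1-d,1-d;2;1)=\frac{\Gamma(2d)}{\Gamma(1+d)^2}.
$$

At $d=1/4$ the index of an infinitely long survey is about $2.16$. Five observations with unit white noise already have $J_5\approx2.28$.

**Remark 2.5 (mixing is not enough).** Let $u_t=\sum_{j\ge0}e_{t-j}/(j+1)$ with $e_t$ independent standard normal. Then $\psi(w)=-w^{-1}\log(1-w)=\int_0^1(1-sw)^{-1}ds$ has real part at least $1/2$ and is therefore outer. This is the case $d=0$, $\kappa=2$, so there is no consistent estimator.

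The argument of $\psi$ is continuous on the circle, so $\log f$ is a constant plus the conjugate of a continuous function. Stationary Gaussian sequences with this property are strongly mixing (Helson and Sarason, 1967; Kolmogorov and Rozanov, 1960).

**Remark 2.6 (frequency zero does not decide).** Add two consecutive terms of Gaussian fractional noise, as with overlapping forecast horizons. Then $\psi(w)=(1+w)(1-w)^{-d}$ with $0<d<1/2$. The memory parameter is unchanged, and $V_n\ge v_n/n\asymp n^{2d}$ by (B.2) below, so NLS is inconsistent. However, the integral (3) now diverges at $w=-1$, so $\check\theta_n$ is consistent.

## 3 Conclusion

Under Assumptions A and B, divergence of the integral (3) marks exactly how far the martingale difference condition on survey errors can be relaxed while the gain remains consistently estimable. Not knowing the spectrum does not move this boundary, but using NLS does. For Gaussian errors with known spectrum and initial value, the optimal error is of order $J_n^{-1/2}$. Whether this order can be attained for every unknown spectrum is not settled here.

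## A Preliminaries

**Notation.** Vectors lie in $\mathbb R^n$ unless stated otherwise, and $\iota_t$ is the $t$-th unit vector. The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the positive semidefinite order. A dot denotes differentiation in $\theta$. Suprema and infima over $\theta$ are taken on $\Theta$.

Let $S$ be the lag matrix, $(Sx)_t=x_{t-1}$ with $x_0=0$, and set

$$
D:=\operatorname{diag}(1,\dots,n)(I-S),\qquad G_\theta:=(D+\theta S)^{-1},\qquad C:=G_1 .
$$

Thus $v=G_\theta x$ solves $tv_t-(t-\theta)v_{t-1}=x_t$ with $v_0=0$. In particular $(Cx)_t=t^{-1}\sum_{j\le t}x_j$. Hence $CC^\top=K_n$, $\|C^{-1}\|\le2n$ and, by Hardy's inequality, $\|C\|\le2$. Also $\log n\le\operatorname{tr}K_n\le1+\log n$. Define

$$
\Lambda_\theta:=C^{-1}G_\theta=I+(1-\theta)SG_\theta,\qquad F:=I+(I-S)C,\qquad H:=DC=I-SC .
$$

Both $C^{-1}S$ and $S(C^{-1}+I-S)$ map $v$ to $(tv_{t-1}-(t-1)v_{t-2})_{t}$, where $v_0=v_{-1}=0$. Therefore

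$$
C^{-1}SG_\theta=SF\Lambda_\theta. \tag{A.1}
$$

**Working formula.** Let $\alpha_0:=\delta_0/(1-\beta_0)$, and let $a^0:=(a_0,\dots,a_{n-1})^\top$ be the true beliefs. The vector $\phi_\theta:=\iota_1+(1-\theta)SG_\theta\iota_1$ has entries $\prod_{i<t}(1-\theta/i)$. By (1),

$$
t(a_t-\alpha_0)-(t-c_0)(a_{t-1}-\alpha_0)=\theta_0\varepsilon_t,\qquad y_t-a_{t-1}=\varepsilon_t-(1-\beta_0)(a_{t-1}-\alpha_0).
$$

The first equation gives $(a_{t-1}-\alpha_0)_t=\theta_0SG_{c_0}\varepsilon+(\mathfrak a_0-\alpha_0)\phi_{c_0}$. Since $I-c_0SG_{c_0}=DG_{c_0}=H\Lambda_{c_0}$, the second gives

$$
y-a^0=H\Lambda_{c_0}\varepsilon-(1-\beta_0)(\mathfrak a_0-\alpha_0)\phi_{c_0}.
$$

A wrong starting value contributes $a(\theta_0)-a^0=Cq$, where $q:=(\mathfrak a-\mathfrak a_0)C^{-1}\phi_{\theta_0}$. Finally, $x_t:=a_t(\theta)-a_t(\theta_0)$ satisfies $x_0=0$ and

$$
tx_t-(t-\theta)x_{t-1}=(\theta-\theta_0)(y_t-a_{t-1}(\theta_0)).
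$$

So $a(\theta)-a(\theta_0)=(\theta-\theta_0)SG_\theta(y-a(\theta_0))$, and (A.1) yields

$$
a(\theta)-a(\theta_0)=(\theta-\theta_0)Cb_\theta,\qquad b_\theta:=R_\theta\varepsilon+r_\theta, \tag{A.2}
$$

with the non-random quantities

$$
R_\theta:=SF\Lambda_\theta H\Lambda_{c_0},\qquad r_\theta:=-SF\Lambda_\theta\big[(1-\beta_0)(\mathfrak a_0-\alpha_0)\phi_{c_0}+Cq\big].
$$

**Basic inequality.** Put $\zeta:=C^{-1}u$ and $\Omega_n:=\mathsf E\zeta\zeta^\top$. For a weight matrix $W$ and $Q=C^\top WC$,

$$
\|z-a(\theta)\|_W^2=\|\zeta-q-(\theta-\theta_0)b_\theta\|_Q^2. \tag{A.3}
$$

Expanding the square shows that any $\theta$ at which this criterion is no larger than at $\theta_0$ satisfies

$$
|\theta-\theta_0|\,\|b_\theta\|_Q^2\le2\,|b_\theta^\top Q(\zeta-q)|. \tag{A.4}
$$

The weights $\Sigma_n^{-1}$ and $(\Sigma_n+K_n)^{-1}$ correspond to

$$
T_n:=C^\top\Sigma_n^{-1}C=\Omega_n^{-1},\qquad Q_n:=(I+\Omega_n)^{-1}=I-(I+T_n)^{-1},
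$$

whose traces are $J_n$ and $\tau_n$.

When such $n\times n$ matrices are viewed as operators on $\ell^2$, they are padded with zeros. Let $\mathcal D\subset\ell^2$ be the linear span of the vectors $\iota_t-\iota_{t+1}$, $t\ge1$. It is dense, because a sequence orthogonal to it is constant. Since $C(\iota_t-\iota_{t+1})=\iota_t/t$, any positive semidefinite matrices $W_n$ satisfy

$$
\sup_n(W_n)_{tt}<\infty\ \text{ for all }t\quad\Longrightarrow\quad\sup_n\|p\|_{C^\top W_nC}<\infty\ \text{ for all }p\in\mathcal D. \tag{A.5}
$$

## B Proof of Main Results

The lemmas used here are stated in Appendix C.

### B.1 Proof of Proposition 1

*Part (a).* On the unit disc let

$$
d\mu(w):=\frac1\pi\,\frac{1-|w|^2}{|1-w|^2}\,dA(w).
$$

The Poisson kernel at radius $r$ has Fourier coefficients $r^{|k|}$, so

$$
\int w^{s-1}\bar w^{t-1}d\mu(w)=\int_0^1r^{s+t-2+|s-t|}\,2r\,dr=\frac1{\max(s,t)} .
$$

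With $x(w):=(1,w,\dots,w^{n-1})^\top$, this says $K_n=\int x(w)x(w)^*d\mu$. Identify $p\in\mathbb C^n$ with the polynomial $p(w)=p^\top x(w)$. Then $p^*\Sigma_np=\|p\psi\|_{H^2}^2$, and hence

$$
J_n=\int\mathcal K_n\,d\mu,\qquad \mathcal K_n(w):=x(w)^*\Sigma_n^{-1}x(w)=\sup_{\deg p<n}\frac{|p(w)|^2}{\|p\psi\|_{H^2}^2}. \tag{B.1}
$$

As $\psi$ is outer, the products $p\psi$ are dense in $H^2$ by Beurling's theorem. Evaluation at $w$ has squared norm $(1-|w|^2)^{-1}$ on $H^2$. Thus $\mathcal K_n(w)\uparrow(1-|w|^2)^{-1}|\psi(w)|^{-2}$, and monotone convergence gives the claim.

*Part (b).* If $\lambda_i$ are the eigenvalues of $T_n$, then $J_n=\sum\lambda_i$ and $\tau_n=\sum\lambda_i/(1+\lambda_i)$. If $f\ge f_*$, then $\Sigma_n\succeq f_*I$ and $\lambda_i\le4/f_*$. This gives both inequalities.

The formula $x^\top\Sigma_n^{-1}x=\sup_{p\in\mathbb R^n}(2p^\top x-p^\top\Sigma_np)$ and the triangularity of $C$ show that $T_n$ increases on $\ell^2$. So does $Q_n$, which therefore converges strongly to some $Q\preceq I$ with $\operatorname{tr}Q=\lim\tau_n$. It remains to show that $\operatorname{tr}Q<\infty$ implies $J<\infty$.

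For a polynomial $p$, the identity $p=\psi^{-1}\cdot p\psi$ and Cauchy–Schwarz bound the squared modulus of the coefficient of $w^{t-1}$ by $\|p\psi\|_{H^2}^2\sum_{k<t}\pi_k^2$. Hence

$$
(\Sigma_n^{-1})_{tt}\le\sum_{k<t}\pi_k^2\qquad\text{for all }n\ge t,
$$

so (A.5) applies to $T_n$. Suppose $Qx=x$. Then $\langle x,(I+T_n)^{-1}x\rangle\to0$, and for $p\in\mathcal D$,

$$
\langle x,p\rangle^2\le\langle x,(I+T_n)^{-1}x\rangle\,\langle p,(I+T_n)p\rangle\to0 .
$$

Thus $x=0$. If $\operatorname{tr}Q<\infty$, then $Q$ is compact and does not have the eigenvalue one, so $\|Q\|<1$. Consequently $J_n\le\tau_n/(1-\|Q\|)$ is bounded.

*Part (c).* For $k\le n$ take $p(w)=\sum_{j<k}w^j$ in (B.1), so that $\|p\psi\|_{H^2}^2=v_k$. If $|w|<1$ and $|1-w|\le1/k$, then $|p(w)-k|\le\sum_{j<k}j|1-w|\le k/2$. At such points $\mathcal K_n(w)\ge k^2/(4v_k)$.

In the coordinates $w=1-\rho e^{i\varphi}$, one has $d\mu=\pi^{-1}(2\cos\varphi-\rho)_+\,d\rho\,d\varphi$. For $\rho\le1$ the integral over $\varphi$ is at least $\pi^{-1}(2\sqrt3-2\pi/3)>2/5$. So the set $\{1/(k+1)<|1-w|\le1/k\}$ has measure at least $1/(5k^2)$. Summing over these disjoint sets proves the claim. ∎

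### B.2 Proof of Proposition 2

*Part (a).* Under gain $\theta$, the law of $y_t$ given the earlier outcomes is $\mathsf N(\delta_0+\beta_0a_{t-1}(\theta),\sigma^2)$. The law of $z$ given $y$ is $\mathsf N(a(\theta),\Sigma_n)$. Let $Q:=C^\top(\beta_0^2\sigma^{-2}I+\Sigma_n^{-1})C$. By the chain rule, (A.2) and Lemma C.2(i), the Kullback–Leibler divergence for $n$ observations satisfies

$$
\mathrm{KL}(\mathsf P_{\theta_0}\,\|\,\mathsf P_\theta)=\tfrac12(\theta-\theta_0)^2\,\mathsf E\|b_\theta\|_Q^2\le M(\theta-\theta_0)^2\rho_n^{-2}.
$$

Since $\rho_n\le1$, one can choose $h$ so small that, for every $n$, one of the points $\theta_1=\theta_0\pm2h\rho_n$ satisfies Assumption A and the divergence is at most $1/2$. By Pinsker's inequality the total variation distance is then at most $1/2$. The two events $\{|\vartheta_n-\theta_i|<h\rho_n\}$ are disjoint, so the two error probabilities sum to at least $1/2$. This is Le Cam's two-point argument.

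*Part (b).* The outcomes have the same law under $\mathsf P^\theta$ and $\mathsf P^{\theta_0}$. For the first $n$ observations, the divergence in either direction is therefore

$$
\tfrac12(\theta-\theta_0)^2\,\mathsf E\|b_\theta\|_{T_n}^2\le MJ<\infty .
$$

Both likelihood ratio martingales are thus bounded in $L\log L$, and hence uniformly integrable. So the two laws are mutually absolutely continuous.

If $\beta_0=0$, the law of the outcomes does not involve the gain, and $\mathsf P^\theta$ is the law of (1)–(2) with gain $\theta$. Convergence in probability is preserved under an equivalent measure, so an estimator cannot converge to two different gains. ∎

### B.3 Proof of Proposition 3

*Part (a).* Apply Lemma C.3 with $\hat Q=Q=Q_n$, so that $\chi=0$. The claim follows from

$$
\mathsf E\,\ell(Q_n)=\frac{\operatorname{tr}\big(Q_n(\Omega_n+I)Q_n\big)}{\tau_n^2}=\frac1{\tau_n}.
$$

*Part (b).* Here $q=0$, and $\tau_n\to\infty$ by Proposition 1. By part (a), with probability tending to one the search interval contains $\theta_0$. On that event $|\theta_n^*-\theta_0|\le2\tau_n^{-1/4}$, and (A.4) gives

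$$
|\theta_n^*-\theta_0|\,\|b_{\theta_n^*}\|_{T_n}^2\le2\sup_\theta|b_\theta^\top T_n\zeta| .
$$

Since $\mathsf E\|T_n\zeta\|^2=J_n$, Lemma C.2(i), applied conditionally on $u$, shows that the right side is $O_p(J_n^{1/2})$. By the same lemma,

$$
\|b_{\theta_n^*}-b_{\theta_0}\|_{T_n}\le|\theta_n^*-\theta_0|\sup_\theta\|\dot b_\theta\|_{T_n}=o_p(J_n^{1/2}).
$$

Each diagonal entry of $\Sigma_n^{-1}$ was shown in Section B.1 to be bounded in $n$. Lemma C.4 therefore gives $J_n/\|b_{\theta_0}\|_{T_n}^2=O_p(1)$. Hence $J_n/\|b_{\theta_n^*}\|_{T_n}^2=O_p(1)$, and the claim follows. ∎

### B.4 Proof of Proposition 4

In this proof $C$, $b_\theta$ and $q$ have dimension $m$. Let

$$
\zeta_j:=C^{-1}(u_j,\dots,u_{j+m-1})^\top,\qquad Z_N:=N^{-1/2}[\zeta_1,\dots,\zeta_N],\qquad Q^{(N)}:=(I+Z_NZ_N^\top)^{-1},
$$

so that $\zeta=\zeta_1$. Define $\hat Z_N$ and $\hat Q^{(N)}$ in the same way from the residuals. Then $\hat Q^{(N)}=C^\top(\hat\Sigma^{(N)}+K_m)^{-1}C$, and Lemma C.3 applies to the pair $(Q^{(N)},\hat Q^{(N)})$. Write $\chi_N$ for the corresponding value of $\chi$.

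*Step 1: residuals may be replaced by errors.* Dropping the index $N$,

$$
\hat Q-Q=\hat Q\big[(Z-\hat Z)Z^\top+\hat Z(Z-\hat Z)^\top\big]Q .
$$

Since $\|Z^\top Q\|\le1/2$ and $\|\hat Q\hat Z\|\le1/2$, it follows that $\|\hat Q-Q\|\le\|\hat Z-Z\|$. Each date belongs to at most $m$ blocks, and $\|C^{-1}\|\le2m$. Hence

$$
\max_{L/2<N\le L}\|\hat Z_N-Z_N\|_F^2\le\frac{8m^3}{L}\sum_{t=1}^n(\hat u_t-u_t)^2 .
$$

By (A.2) and Lemmas C.1(i) and C.2(i), all used in dimension $n$, the last sum has expectation at most $M\operatorname{tr}K_n=O(\log n)$. In dimension $m$, one has $\sup_\theta\|b_\theta\|=O_p(m^{1/2})$ and $\|\zeta_1-q\|=O_p(m^{3/2})$. Therefore

$$
\max_{L/2<N\le L}\chi_N=O_p\big(m^{7/2}n^{-1/2}\log^{1/2}n\big)=o_p(1).
$$

Let $\mathcal E$ be the event that this maximum is at most one.

*Step 2: a telescoping bound.* For a positive semidefinite $m\times m$ matrix $A$ put

$$
\Phi(A):=\inf\{\operatorname{tr}(B^\top AB):B\in\mathbb R^{m\times m},\ \operatorname{tr}B=1\}.
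$$

As an infimum of linear functions, $\Phi$ is concave, and $\Phi(0)=0$. If $A$ is invertible, Cauchy–Schwarz shows that $\Phi(A)=1/\operatorname{tr}A^{-1}$, attained at $B=A^{-1}/\operatorname{tr}A^{-1}$.

Let $A_N:=\sum_{j=1}^N(\zeta_j\zeta_j^\top+I)$, so that $A_N^{-1}=Q^{(N)}/N$ and $\mathsf EA_N=N(\Omega_m+I)$. By Jensen's inequality,

$$
\mathsf E\frac1{\operatorname{tr}Q^{(N)}}=\frac{\mathsf E\,\Phi(A_N)}N\le\frac1{\tau_m}.
$$

Let $A_N'$ be the sum $A_N$ without its first term. The minimizer for $A_N$ is $B_N=Q^{(N)}/\operatorname{tr}Q^{(N)}$, and so

$$
\Phi(A_N)=\operatorname{tr}\big(B_N(\zeta_1\zeta_1^\top+I)B_N\big)+\operatorname{tr}(B_NA_N'B_N)\ge\ell(Q^{(N)})+\Phi(A_N').
$$

By strict stationarity, $A_N'$ has the law of $A_{N-1}$, where $A_0=0$. Taking expectations and summing over $N$ gives

$$
\sum_{N=1}^L\mathsf E\,\ell(Q^{(N)})\le\mathsf E\,\Phi(A_L)\le\frac L{\tau_m}.
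$$

*Step 3: conclusion.* By convexity of the square, Lemma C.3 and Step 2,

$$
\mathsf E\big[(\check\theta_n-\theta_0)^21_{\mathcal E}\big]\le\frac{M}{\lceil L/2\rceil}\sum_{L/2<N\le L}\mathsf E\Big[\ell(Q^{(N)})+\frac1{\operatorname{tr}Q^{(N)}}\Big]\le\frac{M}{\tau_m}.
$$

Since $\mathsf P(\mathcal E)\to1$, the claim follows. ∎

### B.5 Proof of Proposition 5

Apply Lemma C.3 with $\hat Q=Q=C^\top C/4\preceq I$. Here $\operatorname{tr}Q\ge(\log n)/4$, $\|Q\|_F^2\le\operatorname{tr}Q$ and $\mathsf E\|Q\zeta\|^2=V_n/16$. This proves the risk bound, and with it the sufficiency of $V_n=o(\log^2n)$.

For necessity, suppose that $\hat\theta_n$ is consistent while $V_n/\log^2n$ stays bounded away from zero along a subsequence. Work along that subsequence and put

$$
X_n(\theta):=V_n^{-1/2}b_\theta^\top C^\top(u-Cq),\qquad
D_n(\theta):=V_n^{-1/2}\big(\|z-a(\theta)\|^2-\|z-a(\theta_0)\|^2\big).
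$$

Lemma C.2(i) gives $\sup_\theta(|X_n|+|\dot X_n|)=O_p(1)$ and $\sup_\theta\|Cb_\theta\|^2=O_p(\log n)=O_p(V_n^{1/2})$. By (A.3), there is thus $Y_n=O_p(1)$ such that

$$
|D_n(\theta)+2(\theta-\theta_0)X_n(\theta_0)|\le(\theta-\theta_0)^2Y_n\qquad\text{for all }\theta\in\Theta .
$$

Consistency implies $\min_\theta D_n(\theta)=o_p(1)$. Evaluating $D_n$ at $\theta_0\pm h$ gives $2|X_n(\theta_0)|\le hY_n+o_p(1)$ for every small $h>0$. Hence $X_n(\theta_0)=o_p(1)$.

On the other hand, $X_n(\theta_0)=V_n^{-1/2}b_{\theta_0}^\top C^\top u+o_p(1)$, because $\|C^\top Cq\|\le M$. Given $\varepsilon$, the leading term is centred normal with variance $\|b_{\theta_0}\|^2_{C^\top\Sigma_nC}/V_n$. By Lemma C.4 with $W_n=\Sigma_n$, the reciprocal of this variance is $O_p(1)$. This contradicts $X_n(\theta_0)=o_p(1)$. ∎

### B.6 Proof of Corollaries 1 and 2

Corollary 1(a) follows from Propositions 1(b), 2(b) and 4. In Corollary 1(b), the lower bound is Proposition 2(a) at $\beta_0=0$. The upper bounds follow from Propositions 3 and 1(b).

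For Corollary 2, the identity $1/\max(s,t)=1/n+\sum_{\max(s,t)\le k<n}1/(k(k+1))$ gives, for any spectrum,

$$
V_n=\frac{v_n}n+\sum_{k<n}\frac{v_k}{k(k+1)},\qquad v_k=\frac1{2\pi}\int_{-\pi}^\pi\frac{\sin^2(k\omega/2)}{\sin^2(\omega/2)}f(\omega)\,d\omega. \tag{B.2}
$$

The kernel is at most $\min(k^2,\pi^2/\omega^2)$, and it is at least $k^2/2$ for $|\omega|\le1/k$. As $|d|<1/2$, this gives $v_k\asymp k^{1+2d}\log^\kappa(2\pi k)$. The order of $V_n$ follows, since $v_n/n$ is comparable to the part of the sum with $n/2\le k<n$. The lower bound for $J_n$ follows from Proposition 1(c).

For the upper bound, let $\Sigma_n'$ be the covariance matrix belonging to the spectrum $1/f$. Parseval's identity and Cauchy–Schwarz give $(p^\top x)^2\le\|p\|_{\Sigma_n}^2\|x\|_{\Sigma_n'}^2$ for all $p,x\in\mathbb R^n$. Hence $\Sigma_n^{-1}\preceq\Sigma_n'$ and $J_n\le\operatorname{tr}(\Sigma_n'K_n)$. The last trace is the quantity $V_n$ for a spectrum with exponents $(-d,-\kappa)$. ∎

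## C Auxiliary Results

Assumptions A and B are in force.

**Lemma C.1.**

*(i) The norms of $q$, of $R_\theta$ and $r_\theta$, and of the first two derivatives of $R_\theta$ and $r_\theta$ are at most $M$ on $\Theta$.*

*(ii) Let $p_\theta:=SF\Lambda_\theta\iota_1$. For every positive semidefinite $Q$ and every $\theta\in\Theta$,*

$$
\operatorname{tr}Q\le M\big(\operatorname{tr}(R_\theta^\top QR_\theta)+\|\iota_1\|_Q^2+\|p_\theta\|_Q^2\big).
$$

*The vector $p_\theta$ consists of the first $n$ entries of a sequence that does not depend on $n$. As $\theta$ ranges over $\Theta$, these sequences form a compact subset of $\ell^2$.*

**Lemma C.2.** *Let $Q$ be non-random, non-zero and positive semidefinite.*

*(i) $\mathsf E\sup_\theta(\|b_\theta\|_Q^2+\|\dot b_\theta\|_Q^2)\le M\operatorname{tr}Q$. In particular, $\mathsf E\sup_\theta\big((b_\theta^\top\xi)^2+(\dot b_\theta^\top\xi)^2\big)\le M\|\xi\|^2$ for non-random $\xi$.*

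*(ii) If $Q\preceq I$, then $\mathsf P\big(\inf_\theta\|b_\theta\|_Q^2<\operatorname{tr}Q/M\big)\le M/\operatorname{tr}Q$.*

**Lemma C.3.** *Let $Q$ be a function of $\{u_t\}$ with $0\prec Q\preceq I$. Let $\hat W$ be any random positive definite matrix, and put $\hat Q:=C^\top\hat WC$ and*

$$
\ell(Q):=\frac{\|Q\zeta\|^2+\|Q\|_F^2}{(\operatorname{tr}Q)^2},\qquad
\chi:=\|\hat Q-Q\|\,\sup_\theta\big\{\|b_\theta\|(\|b_\theta\|+\|\zeta-q\|)\big\}.
$$

*Then*

$$
\mathsf E\big[(\hat\theta_n(\hat W)-\theta_0)^21\{\chi\le1\}\big]\le M\,\mathsf E\big[\ell(Q)+1/\operatorname{tr}Q\big].
$$

**Lemma C.4.** *Let $\{\varepsilon_t\}$ be Gaussian. Let $W_n$ be non-random and positive semidefinite, with $\sup_n(W_n)_{tt}<\infty$ for each $t$ and $s_n:=\operatorname{tr}(W_nK_n)\to\infty$. Then $s_n/\|b_{\theta_0}\|^2_{C^\top W_nC}=O_p(1)$, uniformly over the compact parameter set.*

## D Proof of Auxiliary Results

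### D.1 Proof of Lemma C.1

*Part (i).* Let $\theta$ range over a compact subset of $(1/2,\infty)$ that contains $\Theta$ and all values of $c_0$. For $j\le t$,

$$
|(G_\theta)_{tj}|=\frac1j\prod_{i=j+1}^t|1-\theta/i|\le Mj^{\theta-1}t^{-\theta},
$$

because $0\le1-\theta/i\le e^{-\theta/i}$ for all but a bounded number of indices $i$. Since $\theta$ is bounded away from $1/2$,

$$
\sum_j|(G_\theta)_{tj}|\,j^{-1/2}\le Mt^{-1/2},\qquad\sum_t|(G_\theta)_{tj}|\,t^{-1/2}\le Mj^{-1/2}.
$$

Schur's test gives $\|G_\theta\|\le M$. As $\dot G_\theta=-G_\theta SG_\theta$, the first two derivatives are bounded as well. This bounds $\Lambda_\theta$ and its first two derivatives, and also $F$, $H$ and $\phi_\theta$. By (A.1), $C^{-1}\phi_\theta=C^{-1}\iota_1+(1-\theta)p_\theta$, and $\|C^{-1}\iota_1\|\le\sqrt2$. So $q$ is bounded, and part (i) follows.

*Part (ii).* Let $\tilde C:=(C^{-1}+I-S)^{-1}=\operatorname{diag}(t/(t+1))\,C$. Then

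$$
\Lambda_\theta^{-1}=I+(\theta-1)SC,\qquad F^{-1}=I-(I-S)\tilde C,
$$

and both inverses are bounded. The first row of $H$ is $\iota_1^\top$. For $t\ge2$, row $t$ is $(\iota_t-(t-1)^{-1}\sum_{j<t}\iota_j)^\top$. Rows $2,\dots,n$ are mutually orthogonal and have norm at least one. Hence $\|v\|\le\|H^\top v\|+2|v_1|$ for every $v$.

Given $x$, take $v=(SF\Lambda_\theta)^\top x$. Then $v_1=p_\theta^\top x$ and $R_\theta^\top x=\Lambda_{c_0}^\top H^\top v$. Therefore

$$
\|x\|\le|x_1|+\|S^\top x\|\le|x_1|+M\|v\|\le M\big(|x_1|+\|R_\theta^\top x\|+|p_\theta^\top x|\big).
$$

Square this inequality and sum it over the columns $x$ of $Q^{1/2}$ to obtain the trace bound.

The matrices $S$, $F$ and $\Lambda_\theta$ are lower triangular, with entries that do not depend on $n$. Also, $\|p_\theta\|$ and $\|\dot p_\theta\|$ are bounded uniformly in $n$. So $\theta\mapsto p_\theta$ defines a Lipschitz map from $\Theta$ into $\ell^2$, and its image is compact. ∎

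### D.2 Proof of Lemma C.2

Suprema are controlled through derivatives, as in Lai (1994) and Mayer (2022b). For a continuously differentiable vector function $g$ on $\Theta$,

$$
\sup_\theta\|g(\theta)\|^2\le M\int_\Theta\big(\|g(\theta)\|^2+\|\dot g(\theta)\|^2\big)d\theta. \tag{D.1}
$$

*Part (i).* By Lemma C.1(i),

$$
\mathsf E\|b_\theta\|_Q^2=\sigma^2\operatorname{tr}(R_\theta^\top QR_\theta)+\|r_\theta\|_Q^2\le M\operatorname{tr}Q,
$$

and likewise for $\dot b_\theta$ and $\ddot b_\theta$. Apply (D.1) to $Q^{1/2}b_\theta$ and $Q^{1/2}\dot b_\theta$. The second statement is the case $Q=\xi\xi^\top$.

*Part (ii).* For a symmetric non-random matrix $B$,

$$
\varepsilon^\top B\varepsilon-\sigma^2\operatorname{tr}B=\sum_tB_{tt}(\varepsilon_t^2-\sigma^2)+2\sum_t\varepsilon_t\sum_{s<t}B_{st}\varepsilon_s .
$$

Each of the two sums has martingale difference terms. By Assumption B(a), the second moment is at most $M\|B\|_F^2$.

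Put $\tau:=\operatorname{tr}Q$, $B_\theta:=R_\theta^\top QR_\theta$ and $g(\theta):=\varepsilon^\top B_\theta\varepsilon-\sigma^2\operatorname{tr}B_\theta$. Since $Q\preceq I$, one has $\|B_\theta\|_F^2+\|\dot B_\theta\|_F^2\le M\|Q\|_F^2\le M\tau$. So $\mathsf E\sup_\theta g^2\le M\tau$ by (D.1). By Lemma C.1 there is a constant $M_1$ such that

$$
\|b_\theta\|_Q^2\ge\tfrac12\varepsilon^\top B_\theta\varepsilon-\|r_\theta\|^2\ge\frac\tau{M_1}-M_1-\tfrac12\sup_\theta|g|.
$$

If $\tau\ge4M_1^2$, the infimum can fall below $\tau/(2M_1)$ only if $\sup_\theta|g|>\tau/(2M_1)$. By Chebyshev's inequality this has probability at most $M/\tau$. For smaller $\tau$ the bound is trivial once $M\ge4M_1^2$. ∎

### D.3 Proof of Lemma C.3

Write $\Delta:=\hat\theta_n(\hat W)-\theta_0$ and $\tau:=\operatorname{tr}Q$. Inequality (A.4) holds with $\hat Q$. Replacing $\hat Q$ by $Q$ on both sides, and using $|\Delta|\le\bar\theta-\underline\theta$, gives

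$$
|\Delta|\inf_\theta\|b_\theta\|_Q^2\le2\sup_\theta|b_\theta^\top Q(\zeta-q)|+M\chi .
$$

Condition on $\{u_t\}$. This fixes $Q$ and $\zeta$ and leaves the law of $\varepsilon$ unchanged. Let $\mathcal G$ be the event that $\tau\ge1$ and $\inf_\theta\|b_\theta\|_Q^2\ge\tau/M$. By Lemma C.2(ii), its complement has conditional probability at most $M/\tau$. As $\Delta$ is bounded, the complement contributes at most $M/\tau$ to the conditional expectation.

On $\mathcal G\cap\{\chi\le1\}$,

$$
\Delta^2\le\frac M{\tau^2}\sup_\theta\big(b_\theta^\top Q(\zeta-q)\big)^2+\frac M\tau .
$$

By Lemma C.2(i), the first term has conditional expectation at most $M\|Q(\zeta-q)\|^2/\tau^2$. This is at most $M\ell(Q)$, because $\|Qq\|\le M\|Q\|_F$. Taking expectations completes the proof. ∎

### D.4 Proof of Lemma C.4

Put $P_n:=C^\top W_nC/s_n$, so that $\|P_n\|\le\operatorname{tr}P_n=1$. By (A.5), $\|p\|_{P_n}\to0$ for $p$ in the dense set $\mathcal D$. These seminorms are 1-Lipschitz, so they tend to zero uniformly on compact subsets of $\ell^2$. Lemma C.1(ii) then gives $\operatorname{tr}(R_{\theta_0}^\top P_nR_{\theta_0})\ge1/M$ for all large $n$, uniformly in the parameters.

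Thus $X:=P_n^{1/2}b_{\theta_0}$ is a Gaussian vector whose covariance matrix has eigenvalues $\lambda_i$ with sum $s\ge\sigma^2/M$. Whatever its mean, for $\eta>0$,

$$
\mathsf Ee^{-\eta\|X\|^2}\le\prod_i(1+2\eta\lambda_i)^{-1/2}\le(1+2\eta s)^{-1/2}.
$$

Markov's inequality with $\eta=1/(2xs)$ yields $\mathsf P(\|X\|^2\le xs)\le\sqrt{ex}$ for every $x>0$. Hence $1/\|X\|^2=O_p(1)$. ∎
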